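# Phantom rewards in Q-learning and value iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what Q-learning computes when its linear approximator combines arbitrary designed features with Gaussian random features, and state-action pairs are sampled uniformly. On every episodic MDP, each fixed point is the optimal Q-function of a *phantom MDP*, which has a smaller discount, bootstraps from the designed features, and has white noise added to its rewards. We prove this as a non-asymptotic comparison that covers all fixed points at once and needs no contraction, realizability or action gap. When states have bounded inflow, the projected Bellman equation reduces to $k+1$ deterministic equations, where $k$ is the number of designed features. These equations locate the fixed points and predict the return of their greedy policies. They show that added features can destroy every fixed point of a convergent architecture, even when all policies are expressible and delusional bias is absent. They also give a quantitative law for the discounting paradox.

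## 1 Introduction

With function approximation, Q-learning seeks a fixed point of a projected Bellman operator. Small counter-examples show that the method can diverge and that fixed points may be absent or multiple [2, 7, 15]. Sufficient conditions exclude these outcomes in special cases [11, 16, 13, 12]. Neither kind of result says which Q-function, or how good a policy, to expect from a given MDP and a large approximator.

Lu, Schuurmans and Boutilier [14] traced several failures to *delusional bias*, the backup of action choices that no expressible greedy policy can make jointly. In their experiments with Gaussian random features, classical methods almost always returned worthless policies although good ones were expressible. They also found a *discounting paradox*: training with the wrong discount can give a better policy. They left open how prevalent delusion is and how the discount acts in general.

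Precise analyses of random features exist for policy evaluation, where the equation is linear [18, 4, 6]. The closest is that of Brellmann et al. [6], who derive deterministic limits for regularized LSTD. Control is harder because the features select the greedy policy from exponentially many candidates. Thrun and Schwartz [19] studied overestimation by *assuming* that approximation errors are independent noise of a given size.

In this paper, we solve the random-feature model for control on episodic MDPs, allowing arbitrary designed features alongside the random ones.

Our first contribution is a transfer theorem. Any property that is sufficiently rare for white noise is also rare for the approximation error at a fixed point. This proves a form of the Thrun–Schwartz hypothesis, together with a correction to the discount. The proof uses the Kac–Rice method, familiar from counting equilibria of random systems [10]. Its main new ingredient is a polynomial bound on the second moment of the Bellman Jacobian determinant, valid for every policy of every episodic MDP.

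Our second contribution is a two-way reduction to a small deterministic system. Every fixed point nearly solves this system, and every topologically stable solution has a fixed point nearby. The system resembles the state evolution equations of message passing [3], but it describes all solutions rather than the iterates of one algorithm.

Finally, we use the reduction to separate the effects of capacity, delusion and discounting.

## 2 Preliminaries

An MDP has $n$ states, $m$ actions, $N=nm$ state-action pairs, a kernel $p$, rewards $r\in\mathbb R^N$ and a discount $\gamma\in[0,1]$. We assume it is *episodic*: the states are ordered so that each transition terminates or moves to a later state. Any finite-horizon problem has this form once the step counter is part of the state. Pairs are ordered by their states. A *start pair* is one whose state has no incoming transition. The Bellman operator is
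$$(Tx)(s,a)=r(s,a)+\gamma\sum_{s'}p(s'\mid s,a)\max_b x(s',b),$$
and its fixed point is $Q^*$. We write $|x|$ for the Euclidean norm and $\|x\|=|x|/\sqrt N$.

The *designed features* span an arbitrary subspace $W\subseteq\mathbb R^N$ of dimension $k\ge0$. We add $d$ *random features* with independent standard normal entries, and let $L$ be the total span. Let $\Pi$, $\Pi_W$ and $P$ be the orthogonal projections onto $L$, $W$ and $W^\perp$. Put
$$N'=N-k,\qquad \delta=d/N'.$$
Throughout, $\min(d,N'-d)\ge4(k+1)$ and there are at least $k+2$ start pairs. The last condition is automatic if $k\le m-2$.

A *fixed point* is a solution of
$$x=\Pi Tx. \tag{1}$$
Any limit of approximate value iteration with full sweeps solves (1). Almost surely, so does any limit of Q-learning with independent uniform samples and Robbins–Monro step sizes. Indeed, along a convergent path the accumulated martingale noise converges, so the limiting mean update must vanish.

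Let $Z$ be the set of fixed points other than $Q^*$. If $Q^*\notin W$, this is almost surely the set of all fixed points.

## 3 Phantom rewards and their consequences

### 3.1 A one-step calculation

For a target vector $u$, define
$$w=\Pi_Wu,\qquad \beta=\frac{|P\Pi u|^2}{|Pu|^2},\qquad \sigma=\sqrt{\beta(1-\beta)}\,\|Pu\|.$$
By Pythagoras, $\Pi u=\beta u+(1-\beta)w+\sigma g$ for a vector $g$ with $\|g\|=1$. If $u$ is independent of the features, then $\beta$ concentrates near $\delta$, and $g$ has a uniformly random direction orthogonal to $W$ and $u$. So regression shrinks the target toward $W$ and adds noise.

For $x\in Z$, take $u=Tx$ and call $(\beta,\sigma,w,g)$ the *signature* of $x$. It is almost surely well defined (Lemma 5), and
$$x=\beta Tx+(1-\beta)w+\sigma g. \tag{2}$$
Let $X(\beta,w,z)$ be the unique solution of $x=\beta Tx+(1-\beta)w+z$. It is the optimal Q-function of a tabular *phantom MDP* with the original transitions, discount $\beta\gamma$ and rewards $\beta r+(1-\beta)w+z$. We call $\sigma g$ the *phantom reward*.

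At a fixed point, $u$ depends on the features, so the calculation above says nothing about the distribution of $\beta$ or $g$. Our main theorem shows that they nevertheless behave as if $u$ were independent.

### 3.2 Consequences of phantom rewards

Let $e_m$ be the expected maximum of $m$ independent standard normals, and put
$$\kappa=\frac{\gamma\sqrt{\delta(1-\delta)}}{1-\delta\gamma}.$$
Theorem 2 and Corollary 3 make the following statements precise.

**Implicit lookahead:** The phantom MDP follows the true dynamics with weight $\delta$ per step and otherwise bootstraps from $w$. With one action, the equation for $w$ becomes exactly the TD($\lambda$) equation [20] with $\lambda=\delta$. For control, its noiseless version is an action-value form of the multi-step greedy backup of [8].

**Loss of all fixed points:** The max collects phantom reward at every step. This enlarges the targets, which in turn enlarges the noise. With purely random features, nonnegative rewards and long episodes, no noise level is self-consistent once $\kappa e_m>1$. For four actions and $\gamma=0.95$, fixed points exist at $\delta=0.2$ and at $\delta=0.9995$, but not for $0.55\le\delta\le0.99$.

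Designed features need not protect against this. In an undiscounted $H$-step problem, state aggregation that ignores the step counter is an averager [11], and $\Pi_WT$ contracts with modulus $1-1/H$. For the problems in Corollary 3(d), adding any fixed fraction $0<\delta<1$ of random features removes every fixed point once $H$ is large.

**Failure without delusion:** If $d\ge n(m-1)$, the feature differences between the first action and the other actions, over all states, are almost surely linearly independent. Every policy is then expressible, so the consistency constraints of [14, 17] exclude nothing. Both failures above extend into this range. Removing delusion therefore does not suffice to give Q-learning a fixed point.

**The discounting paradox:** With sparse rewards and small $\kappa$, purely random features yield a policy that is asymptotically optimal for the discount $\delta\gamma$. The correct training discount is then $\gamma_{\rm eval}/\delta$, provided it lies in this regime. For example, let a state offer either $\gamma_{\rm eval}(1+\delta)/2$ now or $1$ a step later. Training with $\gamma_{\rm eval}$ selects the inferior immediate reward, while training with $\gamma_{\rm eval}/\delta$ selects the delayed one. A related link between explicit regularization and discounting appears in [1].

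Raising the discount has a limit. The necessary condition $\kappa e_m\le1$ reads
$$\frac{\delta\gamma}{1-\delta\gamma}\le\frac1{e_m}\sqrt{\frac{\delta}{1-\delta}}.$$
With nonnegative rewards and long episodes, an effective horizon $h$ thus requires $1-\delta=O(h^{-2})$, whatever discount is used.

## 4 The fixed points of Q-learning

Proofs are in the appendix. Below, $G$ is a standard normal vector in $\mathbb R^N$.

### 4.1 Transfer from the phantom MDP

For a Borel set $E$ of signatures, let $E[\beta,\sigma,w]$ consist of all $g\in\mathbb R^N$ for which some $(\beta',\sigma',w',g')\in E$ satisfies
$$\max\Big\{|\beta'-\beta|,\ \frac{|\sigma'-\sigma|}{\sigma},\ \frac{|w'-w|}{\sigma},\ |g'-g|\Big\}<\frac1N .$$
Define
$$\mathsf p(E)=\sup_{0<\beta<1,\ \sigma>0,\ w\in W}e^{-N'(\beta-\delta)^2/2}\ \Pr\big(G\in E[\beta,\sigma,w]\big).$$

**Theorem 1** (Transfer Theorem)**.** *There is an absolute constant $C$ such that, for every episodic MDP, every $W$ and every $E$,*
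$$\mathbb E\,\#\{x\in Z:\text{the signature of $x$ lies in }E\}\le N^{C(k+1)}\,\mathsf p(E).$$

The constant does not depend on the horizon, the discount or the rewards. In particular, for fixed $k$ the expected number of fixed points is polynomial, although there are $m^n$ policies.

### 4.2 Reduction to $k+1$ equations

For $\xi=(w,\sigma)\in W\times(0,\infty)$, put $\|\xi\|^2=\|w\|^2+\sigma^2$ and
$$u(\xi,G)=TX(\delta,w,\sigma G),\qquad \Theta(u)=\big(\Pi_Wu,\ \sqrt{\delta(1-\delta)}\,\|Pu\|\big),$$
$$F(\xi)=\mathbb E\,\Theta(u(\xi,G)).$$
The map $F$ is defined by tabular backward induction and depends on the random features only through their number.

**Theorem 2** (Reduction Theorem)**.** *Fix $K\ge1$ and $\varepsilon>0$. There is $c>0$ such that the following holds for all sufficiently large $N$. Suppose that $m\le K$, that $\sum_{s,a}p(s'\mid s,a)\le K$ for all $s'$, that $\varepsilon\le\delta\le1-\varepsilon$, and that $k\le N^c$. Then each statement below has probability at least $1-e^{-N^c}$.*

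*(a) (Location) Every $x\in Z$ has $|\beta-\delta|\le N^{-1/4}$ and $\|F(\xi)-\xi\|\le\varepsilon\sigma$, where $\xi=(w,\sigma)$.*

*(b) (Return) Suppose $|r|_\infty\le1$. Let $J$ denote the true return from a uniformly random state, under an evaluation discount of at most $1-\varepsilon$. Every $x\in Z$ satisfies*
$$\big|J(\mathrm{Greedy}(x))-\mathbb E_G\,J(\mathrm{Greedy}(X(\delta,w,\sigma G)))\big|\le\varepsilon .$$

*(c) (Converse) Let $\Omega\subset W\times(0,\infty)$ be a fixed open set with diameter at most $N^2\inf_\Omega\sigma$. Suppose $\|F(\xi)-\xi\|\ge\varepsilon\sigma$ on $\partial\Omega$, and $\mathrm{id}-F$ has nonzero Brouwer degree on $\Omega$. Then some $x\in Z$ has $(w,\sigma)$ within distance $\varepsilon\sigma$ of $\Omega$.*

### 4.3 Explicit criteria

Start from a uniformly random pair and act uniformly at random. Let $\tau$ be the number of further states visited, and put $\bar h=\mathbb E\sum_{t=0}^{\tau-1}(\delta\gamma)^t$. Episodes are *long* if $\tau\to\infty$ in probability, in which case $\bar h\to1/(1-\delta\gamma)$.

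**Corollary 3.** *In the setting of Theorem 2, let $m\ge2$ and $r\ne0$. Each statement below has probability tending to one.*

*(a) (Existence) If $k=0$ and $\kappa\sqrt{1+2\ln m}\le1-\varepsilon$, a fixed point exists.*

*(b) (Non-existence) If $k=0$, $r\ge0$ and $\gamma\sqrt{\delta(1-\delta)}\,e_m\bar h\ge1+\varepsilon$, there is no fixed point.*

*(c) (Effective discount) Under the hypotheses of (a), if $|r|\le K$, every fixed point satisfies $|x-\delta Q^*_{\delta\gamma}|_\infty\le\varepsilon$. Here $Q^*_{\delta\gamma}$ is the optimal Q-function for discount $\delta\gamma$.*

*(d) (Designed features) Let $\gamma=1$ and $r\ge0$. Suppose there are $H$ layers of equal size, visited in order, and every state after the first layer has total incoming probability $m$. Suppose $W$ contains the constants but not $Q^*$, and each $w\in W$ has the same average on all layers. If $H\ge100/(\delta(1-\delta))$, there is no fixed point.*

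## 5 Conclusion

Random features affect Q-learning through two quantities: a lookahead parameter and a self-consistent level of reward noise. Together with the designed component, these determine where its fixed points lie and how their policies perform.

Our results describe the possible limits of Q-learning and rule out convergence when no limit exists. They do not prove convergence when one does. They also assume uniform sampling and acyclic transitions, so they apply to grid worlds like those of [14] only after a step counter is added. Removing these two assumptions remains open.

## A Appendix: proofs

### A.1 Notation

Write $a\lesssim b$ for $a\le N^{C(k+1)}b$. The absolute constant $C$ may change between occurrences.

For a policy $\pi$, let $B_\pi$ have entry $\gamma p(s'\mid s,a)$ in row $(s,a)$ and column $(s',\pi(s'))$, and zeros elsewhere. It is nonnegative and strictly upper triangular, with row sums at most one. Put $A_\pi=I-B_\pi$. We break ties by action index and write $A_x$ for the matrix of the greedy policy of $x$. The residual is $y=Tx-x=r-A_xx$. The columns of $U$ are an orthonormal basis of $L$.

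We use two elementary facts.

**(F1)** For $0\le\beta\le1$, the triangular map $x\mapsto x-\beta Tx$ is a volume-preserving bijection. If $x,x'$ have residuals $y,y'$, backward induction gives $|x-x'|_\infty\le n|y-y'|_\infty$.

**(F2)** There is a two-dimensional subspace $V\perp W$ supported on start pairs. For $v\in V$, we have $T(x+v)=Tx$ and $B_\pi v=0$.

### A.2 The Bellman determinant

**Lemma 4.** *Let $M$ be $A_\pi$ plus at most $k+1$ matrix units $e_ae_b^\top$. Let $L$ be uniform among the subspaces of dimension $k+d$ that contain $k+1$ given orthonormal vectors and are orthogonal to a further one. Then $\mathbb E\det(U^\top MU)^2\lesssim1$.*

*Proof.* For $\ell$-element sets $I,J$, let $M[I,J]$ be the corresponding minor and let $h=|I\setminus J|$. Define
$$S_\ell(M)=\binom N\ell^{-1}\sum_{I,J}\frac{M[I,J]^2}{\binom{\ell+h}{h}} .$$

**Step 1: a general inequality.** For any matrix $M$ and an unconditioned uniform subspace of dimension $0<\ell<N$, we claim
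$$\mathbb E\det(U^\top MU)^2\le2N^2S_\ell(M). \tag{3}$$

Put $j=N-\ell$, and let $Y$ have $j$ independent standard normal columns. For any matrix $M'$, with minors indexed by tuples,
$$\det(Y^\top M'Y)=\sum_{a,b\in[N]^j}M'[a,b]\prod_{i=1}^jY_i(a_i)Y_i(b_i).$$
Split each factor into its mean $\mathbf 1[a_i=b_i]$ and a centered part. The centered parts at $(a_i,b_i)$ and $(a_i',b_i')$ have covariance
$$\mathbf 1[(a_i,b_i)=(a'_i,b'_i)]+\mathbf 1[(a_i,b_i)=(b'_i,a'_i)].$$
Terms with different sets of centered columns are orthogonal. Hence
$$\mathbb E\det(Y^\top M'Y)^2=\sum_{t=0}^j\binom jt\langle\rho_t,\mathsf S\rho_t\rangle,\qquad \rho_t(a,b)=\sum_{c\in[N]^{j-t}}M'[(a,c),(b,c)].$$
Here $a,b\in[N]^t$, and $\mathsf S=\prod_{i\le t}(1+\text{swap of }a_i,b_i)$.

Let $\mathsf A$ be the orthogonal projection onto tensors that are antisymmetric in $a$ and in $b$. It fixes $\rho_t$. The operator $(t!)^2\mathsf S\mathsf A$ is the Young symmetrizer of the diagram with $t$ rows of length two. The square of a Young symmetrizer is itself times the product of the hook lengths [9, Lemma 4.26 and (4.12)], which here is $t!(t+1)!$. Thus $(\mathsf{ASA})^2=(t+1)\mathsf{ASA}$, and
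$$\langle\rho_t,\mathsf S\rho_t\rangle\le(t+1)|\rho_t|^2\le N|\rho_t|^2.$$

Each entry of $\rho_t$ is $(j-t)!$ times a sum of at most $\binom{N-t}{j-t}$ signed minors. Apply Cauchy–Schwarz to this sum. A given pair $(I,J)$ occurs for $\binom{j-h}{j-t}$ choices of the set of entries of $c$. The total coefficient of $M'[I,J]^2$ is therefore at most $N$ times
$$\sum_t\binom jt\big(t!(j-t)!\big)^2\binom{N-t}{j-t}\binom{j-h}{j-t}
=\frac{j!}{\ell!}\sum_t\binom{j-h}{t-h}t!(N-t)!
=\frac{j!\,(N+1)!\,h!}{(\ell+h+1)!}.$$
The last equality uses $t!(N-t)!=(N+1)!\int_0^1z^t(1-z)^{N-t}dz$.

Let $U_\perp$ be an orthonormal basis of the span of $Y$, which we take as $L^\perp$. Then
$$\det(Y^\top M'Y)=\det(U_\perp^\top M'U_\perp)\det(Y^\top Y).$$
The two factors are independent, and the second has mean $N!/\ell!$. Dividing by $(N!/\ell!)^2$ bounds the coefficient of $M'[I,J]^2$ in $\mathbb E\det(U_\perp^\top M'U_\perp)^2$ by $2N^2/\big(\binom N\ell\binom{\ell+h}h\big)$.

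For invertible $M$, take $M'=M^{-1}$. Jacobi's identities
$$\det(U^\top MU)=\det M\,\det(U_\perp^\top M'U_\perp),\qquad \det M\cdot M'[I,J]=\pm M[J^c,I^c]$$
give (3). Singular $M$ follow by continuity.

**Step 2: $S_\ell(I-B)\le N$.** Each minor is affine in each row of $B$, so $S_\ell$ is convex in each row. We may therefore assume that every row of $B$ is zero or a unit vector. Then $B$ is the parent map of a forest. Each row of $I-B$ has one entry $1$ and at most one entry $-1$, so all minors lie in $\{0,\pm1\}$.

A nonzero minor requires a bijection $I\to J$ that sends each vertex to itself or its parent. The moved vertices trace $h$ vertex-disjoint upward paths from $I\setminus J$ to $J\setminus I$. Add the $j-h$ vertices outside $I\cup J$ as one-vertex paths. The starts of these $j$ paths form $J^c$ and their ends form $I^c$, so the family determines $(I,J)$.

A forest on $N$ vertices has at most $\binom jh\binom N{j+h}$ families of $j$ disjoint upward paths of which $h$ are nontrivial. We prove this by induction on $N$. A given leaf is unused, is a one-vertex path, or starts a path with $i\ge1$ edges. Removing the leaf, or its path, bounds the count by
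$$\binom jh\binom{N-1}{j+h}+\binom{j-1}h\binom{N-1}{j+h-1}+\binom{j-1}{h-1}\sum_{i\ge1}\binom{N-1-i}{j+h-2}=\binom jh\binom N{j+h}.$$
Consequently
$$S_\ell(I-B)\le\sum_h\frac{\binom jh\binom N{j+h}}{\binom Nj\binom{\ell+h}h}=\sum_{h\le\min(j,\ell)}\frac{\binom jh\binom\ell h}{\binom{j+h}h\binom{\ell+h}h}\le N.$$

**Step 3: matrix units.** Adding $e_ae_b^\top$ changes $M[I,J]$ by zero or by $\pm M[I\setminus a,J\setminus b]$. The value of $h$ for the smaller minor is at most one larger. So the weight of $(I,J)$ in $S_\ell$ is at most $N^2$ times the weight of the smaller pair in $S_{\ell-1}$, and
$$S_\ell(M+e_ae_b^\top)^{1/2}\le S_\ell(M)^{1/2}+NS_{\ell-1}(M)^{1/2}.$$
Iterating proves the lemma without the conditioning.

**Step 4: conditioning.** We impose the $k+2$ conditions one at a time. At each stage, $L$ is a fixed subspace plus a uniform $d_1$-dimensional subspace of an $N_1$-dimensional space that contains the next unit vector $v$. The random part can be written as
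$$L_2\oplus\mathrm{span}(v\cos\varphi+v'\sin\varphi).$$
Here $(L_2,v')$ is a uniform orthogonal pair in $v^\perp$. The angle $\varphi\in[0,\pi/2]$ is independent of it, with density proportional to $\cos^{d_1-1}\varphi\,\sin^{N_1-d_1-1}\varphi$. Setting $\varphi=0$ imposes $v\in L$, and setting $\varphi=\pi/2$ imposes $v\perp L$.

The density of $\varphi$ is $O(N)$, by Bernstein's inequality for trigonometric polynomials. For fixed $(L_2,v')$, the determinant has the form $D(\varphi)=a+b\cos(2\varphi-\varphi_0)$. The set where $|D|\le\eta\max|D|$ has length $O(\sqrt\eta)$. Taking $\eta$ to be a small multiple of $N^{-2}$ gives $\max D^2\le O(N^4)\,\mathbb E_\varphi D^2$. Each condition thus costs a factor $O(N^4)$. ∎

When the inverse exists, put $R_\pi=U(U^\top A_\pi U)^{-1}U^\top$. Let $\omega_\pi\ge1$ be the largest absolute value of a minor of $R_\pi$ of order at most $k+1$, including the empty minor.

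Any such minor, multiplied by $\det(U^\top A_\pi U)$, is a coefficient of a multi-affine polynomial
$$t\mapsto\det\Big(U^\top\big(A_\pi+\textstyle\sum_it_ie_{a_i}e_{b_i}^\top\big)U\Big).$$
It is therefore an alternating sum of values at $t_i\in\{0,1\}$. Under the distribution of Lemma 4, this gives
$$\mathbb E\big[\omega_\pi\,|\det(U^\top A_\pi U)|\big]\lesssim1. \tag{4}$$
We write $\omega_x$ for $\omega_\pi$ at the greedy policy of $x$.

### A.3 The density of fixed points

Write $\delta_0(f)\,dx$ for surface measure on the regular part of $\{f=0\}$, divided by the Jacobian of $f$. Define
$$\lambda(dx)=\delta_0(\Pi_Wy)\,\delta_0(x\cdot y)\,dx$$
separately on the region of each greedy policy.

**Lemma 5.** *Almost surely, all matrices $U^\top A_\pi U$ are invertible, and every $x\in Z$ has $Px\ne0$ and $y\ne0$. For measurable $\psi\ge0$,*
$$\mathbb E\sum_{x\in Z}\psi(x,L)=c_{N',d}\int\frac{\mathbb E\big[\psi(x,L)\,|\det(U^\top A_xU)|\ \big|\ x\in L,\ y\perp L\big]}{|Px|^{N'-d-1}\,|y|^{d-1}}\ \lambda(dx).$$
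*The integral is over $Px,y\ne0$, the conditional law of $L\supseteq W$ is uniform, and*
$$c_{N',d}^{-1}=\tfrac12\,|\mathbb S^{N'-2}|\;\mathrm B\big(\tfrac d2,\tfrac{N'-d}2\big).$$

*Proof.* By Jacobi's identity, invertibility means that the bilinear form $A_\pi^{-1}$ is nondegenerate on $L^\perp$. This is a uniform subspace of $W^\perp$ of dimension $j=N'-d$. Degeneracy is an algebraic condition, so it suffices to find one nondegenerate subspace.

On $W^\perp$ the form has rank at least $N-2k\ge j$. By (F2), it is nondegenerate on the line of any nonzero $v\in V$. Every nonzero bilinear form is nondegenerate on some line or plane. Applying this to successive Schur complements, we extend the line of $v$ to a nondegenerate subspace of dimension $j$ or $j+1$. In the second case, its hyperplane $\{z:v^\top A_\pi^{-1}z=0\}$ is nondegenerate and has dimension $j$.

Next, $y=0$ implies $x=Q^*$. If $Px=0$, then $y$ lies in $W^\perp\cap\mathrm{span}(r,A_\pi W)$. This space has dimension at most $k+1\le d$, so it almost surely meets $L^\perp$ only in zero.

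For the formula, fix $\pi$. Write $x=w+\Phi\theta$, where $w\in W$ and $\Phi:\mathbb R^d\to W^\perp$ is standard Gaussian. We count zeros of $f=(\Pi_Wy,\Phi^\top y)$, with $y=r-A_\pi x$, at which $\pi$ is greedy. The Jacobian of $f$ in $(w,\theta)$ is $|\det(U^\top A_\pi U)|\det(\Phi^\top\Phi)$. By the coarea formula, the expected sum is the integral of $\psi$ times this Jacobian against $\delta_0(f)\,dw\,d\theta\,\Pr(d\Phi)$. We may evaluate this measure in any coordinates.

For $|\theta|=\rho$, the vector $Px=\Phi\theta$ is $\mathcal N(0,\rho^2I)$ on $W^\perp$. It is independent of the restriction $\Phi'$ of $\Phi$ to $\theta^\perp$, and
$$\delta_0(f)=\delta_0(\Pi_Wy)\cdot\rho\,\delta_0(x\cdot y)\cdot\delta_0(\Phi'^\top y).$$
The last factor contributes $(2\pi|y|^2)^{-(d-1)/2}$ and conditions the columns of $\Phi'$ to be orthogonal to $y$. Let $\Phi''$ be their projection orthogonal to $Px$. Then
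$$\det(\Phi^\top\Phi)=\rho^{-2}|Px|^2\det(\Phi''^\top\Phi'').$$
The last determinant has constant mean and is independent of $L$, which has the stated uniform law. Integration over $\theta$ gives a constant times
$$|Px|^2\int_0^\infty\rho^{d-N'-2}e^{-|Px|^2/2\rho^2}d\rho\ \propto\ |Px|^{-(N'-d-1)}.$$

Summing over $\pi$ proves the formula, with a constant that depends only on $N'$ and $d$. To identify it, take $k=0$, $\gamma=0$, $|r|=1$ and $\psi=1$. The left side is one. In the variable $t=|x|^2$, the integral is $\frac12|\mathbb S^{N'-2}|\int_0^1t^{d/2-1}(1-t)^{(N'-d)/2-1}dt$. ∎

### A.4 Proof of Theorem 1

On the support of $\lambda$, the signature is a function of $x$ alone, with $\beta=|Px|^2/|PTx|^2$. Put $\nu=\sqrt{\beta(1-\beta)}$.

**Step 1: the density.** We have $|Px|^2=N\sigma^2/(1-\beta)$ and $|y|^2=N\sigma^2/\beta$. Let $D$ be the binary relative entropy $\mathrm{kl}(\delta\,\|\,\beta)$. Stirling's formula gives
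$$c_{N',d}\,|Px|^{-(N'-d-1)}|y|^{-(d-1)}\lesssim(2\pi e)^{-N/2}\sigma^{2-N'}\nu^{-1}e^{-N'D/2}.$$
Pinsker's inequality gives $D\ge2(\beta-\delta)^2$. We also have
$$e^{-N'D}\le\min\Big\{1,\ \Big(\frac{e\beta}\delta\Big)^d,\ \Big(\frac{e(1-\beta)}{1-\delta}\Big)^{N'-d}\Big\},$$
so $e^{-N'D/4}\lesssim\nu^{2k+2}$. By Lemma 5 and (4), the intensity of fixed points weighted by $\omega_x$ has $\lambda$-density
$$\lesssim(2\pi e)^{-N/2}\,\sigma^{2-N'}\,\nu^{2k+1}\,e^{-N'(\beta-\delta)^2/2}. \tag{5}$$

**Step 2: from surface measure to volume.** By (F1), we may use $y$ as the coordinate. Then $\lambda=\delta_0(x(y)\cdot y)\,dy$ on $W^\perp$. Write $y=y_0+v$, with $v\in V$ and $y_0\perp V$. By (F2), $x(y)=x(y_0)-v$, so
$$x(y)\cdot y=a(y_0)-|v-b(y_0)|^2$$
for some scalar $a(y_0)$ and some $b(y_0)\in V$. Thus $\lambda$ is $dy_0$ times the uniform measure of mass $\pi$ on a circle. Circles of radius zero lie in a set of codimension two and carry no mass.

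Given a set $O$ and $\eta>0$, increase the squared radius at each point of $O$ by any amount in $[0,\eta^2]$. Then add to $y$ any vector in the cube $[0,\eta]^k$ in $W$. The resulting set $O^+$ satisfies
$$\mathrm{vol}(O^+)=\eta^{k+2}\lambda(O). \tag{6}$$
Each residual moves by at most $\eta\sqrt{k+1}$. By (F1), both $x$ and $Tx$ move by at most $N^2\eta$.

**Step 3: one cell.** Put $\alpha=N^{-10}$. Partition $\log(\beta/(1-\beta))$ and $\log\sigma$ into intervals of length $\alpha$, with representatives $\beta_0,\sigma_0$. For each pair of intervals, partition $W$ into cubes of side $\alpha\sigma_0$, with representatives $w_0$.

Let $O$ be the set of $x$ whose signature lies in $E$ and in one such cell. Take $\eta=\alpha\sigma_0$. For $x'\in O^+$ arising from $x\in O$, put
$$g'=\big(x'-\beta_0Tx'-(1-\beta_0)w_0\big)/\sigma_0.$$
By (2),
$$x-\beta_0Tx-(1-\beta_0)w_0=\sigma g+(\beta-\beta_0)PTx+(1-\beta_0)(w-w_0).$$
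Here $|\beta-\beta_0|\le2\alpha\nu^2$ and $|PTx|=\sqrt N\sigma/\nu$. Hence $|g'-g|<1/N$, and $g'\in E[\beta_0,\sigma_0,w_0]$.

Since $|g|=\sqrt N$, the normal density at $g'$ is at least $(2\pi e)^{-N/2}/e$. By (F1),
$$\mathrm{vol}(O^+)\le e\,\sigma_0^N(2\pi e)^{N/2}\Pr(G\in E[\beta_0,\sigma_0,w_0]).$$
The bound (5) varies by a constant factor on the cell. Combining it with (6), the powers of $\sigma_0$ cancel, and
$$\mathbb E\sum_{x\in Z\cap O}\omega_x\lesssim\nu_0^{2k+1}\,\mathsf p(E),\qquad \nu_0=\sqrt{\beta_0(1-\beta_0)}. \tag{7}$$

**Step 4: summation.** By (F1),
$$|w-\Pi_WQ^*|\le|x-Q^*|\le N^2|y|\le N^3\sigma/\nu.$$
So only $\lesssim\nu_0^{-k}$ cubes occur for each $(\beta_0,\sigma_0)$. Also $\sum_{\beta_0}\nu_0\lesssim1$. Since $\sigma=\sqrt{1-\beta}\,\|Px\|$, summing (7) gives, for every $b>0$,
$$\mathbb E\sum_{\substack{x\in Z,\ \text{signature in }E\\ b\le\|Px\|\le N^3b}}\omega_x\ \lesssim\ \mathsf p(E). \tag{8}$$

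It remains to sum over all scales. For $x\in Z$ with greedy policy $\pi$, let
$$\varrho=\max\Big\{|PQ^*|,\ \max_s\big(\max_aQ^*(s,a)-Q^*(s,\pi(s))\big)\Big\}.$$
This takes one of at most $N+1$ deterministic values. The inner maximum is at most $2|x-Q^*|_\infty$, and $|PQ^*|\le|Px|+|x-Q^*|$. Hence $\varrho\le N^C|PTx|$.

Conversely, put $w^*=\Pi_WQ^*$. Equation (1) gives $x-w^*=R_\pi(r-A_\pi w^*)$, and $|r-A_\pi w^*|\le N^C\varrho$. This bounds both $Px$ and $y$, so $|PTx|\le N^C\omega_x\varrho$. In particular $\varrho>0$, and
$$\sigma\ge N^{-C}\nu\varrho,\qquad 1\le\omega_x\min\{1,\,N^C\nu\varrho/\sigma\}.$$
For each value of $\varrho$ and each $\beta_0$, the last minimum sums to $\lesssim1$ over the possible $\sigma_0$. Summing (7) with these factors proves the theorem. ∎

### A.5 Proof of Theorem 2

Constants in this section may depend on $K$ and $\varepsilon$.

The map $z\mapsto TX(\delta,w,z)$ is continuous and piecewise affine, with Jacobians $\sum_{t\ge1}\delta^{t-1}B_\pi^t$. The matrix $B_\pi^t$ has row sums at most one and column sums at most $\min(K^t,N)$. Its operator norm is therefore at most $K^{c_0t}N^{1/2-c_0}$ for any $0<c_0\le1/4$. Choose $c_0$ with $(1-\varepsilon)K^{c_0}<1$. The map is then $\Lambda$-Lipschitz, where
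$$1\le\Lambda=O(N^{1/2-c_0}).$$

Put $c=c_0/2$ and $\zeta=N^{(c_0-1)/2}$, so that $\Lambda\zeta=o(1)$. Call a quantity *negligible* if it is at most $e^{-c'N^{c_0}}$ for some constant $c'>0$. Multiplication by $N^{C(k+1)}$ preserves this property. In $\mathsf p(E)$, the values of $\beta$ with $|\beta-\delta|>\zeta$ contribute a negligible amount.

A real $a$-Lipschitz function of $G$ has variance at most $a^2$, and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2a^2}$ [5]. Since $\Theta$ is 1-Lipschitz,
$$\mathbb E\|\Theta(u(\xi,G))-F(\xi)\|^2\le(k+1)\sigma^2\Lambda^2/N=o(\sigma^2).$$
It follows that, for each fixed $\eta>0$,
$$\Pr\big(\|\Theta(u(\xi,G))-F(\xi)\|>\eta\sigma\big)\ \text{is negligible.} \tag{9}$$

Suppose $x$ has target $u'$ and signature $(\beta',\sigma',w',g')$. For any $w\in W$, we can rewrite (2) as
$$x=\delta u'+(1-\delta)w+z,\qquad z=\sigma'g'+(\beta'-\delta)Pu'+(1-\delta)(w'-w). \tag{10}$$
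If $|\beta'-\delta|\le2\zeta$, $\|(w',\sigma')-\xi\|=O(\zeta\sigma)$ and $|g'-G|<1/N$, then
$$\|z-\sigma G\|=O(\zeta\sigma)\qquad\text{and}\qquad\Theta(u')=\xi+o(\sigma). \tag{11}$$

**Part (a).** Let $E$ consist of the signatures, of points in the support of $\lambda$, that violate the claim. Suppose $|\beta-\delta|\le\zeta$ and $G\in E[\beta,\sigma,w]$. The witnessing signature has $|\beta'-\delta|\le2\zeta<N^{-1/4}$, so it violates the second inequality. As $F$ is $O(\Lambda)$-Lipschitz, we get $\|F(\xi)-\xi\|>\varepsilon\sigma/2$.

On the other hand, (10) and (11) give $\|u'-u(\xi,G)\|=o(\sigma)$, so $\Theta(u(\xi,G))=\xi+o(\sigma)$. By (9), $\mathsf p(E)$ is negligible. Theorem 1 completes the proof.

**Part (b).** We argue in the same way, now using that the witness $x$ is within $o(\sigma)$ of $X=X(\delta,w,\sigma G)$ in the norm $\|\cdot\|$.

Fix a small constant $\rho>0$. Smooth the greedy policy by giving action $a$ a weight proportional to
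$$\Big(1-\frac{\max_bx(s,b)-x(s,a)}{\rho\sigma}\Big)_+.$$
Let $\hat J(x)$ be its return, truncated after a large constant number of steps. Let $\chi(x)$ be the average over states of $(2-\mathrm{gap}_s(x)/(\rho\sigma))_+$, where $\mathrm{gap}_s$ is the difference between the two largest action values.

Under any policy, each state has probability at most $K^t/n$ at time $t$. It follows that
$$|J(\mathrm{Greedy}(x))-\hat J(x)|\le\varepsilon/10+C_1\chi(x),$$
with $C_1$ independent of $\rho$. It also follows that $\hat J$, like $\chi$, is $O(1/(\rho\sigma))$-Lipschitz for $\|\cdot\|$.

The noise at a state is independent of the targets at that state, so $\mathbb E\chi(X)=O(\rho)$. Choose $\rho$ small. By Gaussian concentration, outside a negligible event for $G$, every witness has $J(\mathrm{Greedy}(x))$ within $\varepsilon/3$ of $\mathbb E\hat J(X)$. The expected phantom return at the witness's own parameters is also within $\varepsilon/3$ of $\mathbb E\hat J(X)$, because this change of parameters moves $X$ by $o(\sigma)$ in mean. Thus $\mathsf p(E)$ is negligible for the violating signatures.

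**Part (c).** We deform (1), one target coordinate at a time, into an equation that involves only $\xi$.

Rescale so that $\inf_\Omega\sigma=1$. For $0<s\le1/N$, let $\Omega_s$ be the open $s$-neighborhood of $\Omega$. On the collar $\mathcal C=\overline{\Omega}_{1/N}\setminus\Omega$, the Lipschitz bound gives
$$\|F(\xi)-\xi\|\ge\varepsilon\sigma/2. \tag{12}$$

*A reference target.* Let $G^\circ$ be an independent copy of $G$, and put $u^\circ(\xi)=u(\xi,G^\circ)$. Let $h_i$ take its first $i$ coordinates from $u^\circ(\xi)$ and the rest from $u=u(\xi,G)$.

The coordinates of $h_i$ have the same marginals as those of $u$. The variances of $\Pi_Wh_i$ and of $\|Ph_i\|$, measured in $\|\cdot\|$, are $o(\sigma^2)$ as in (9). The identity
$$\mathbb E\|Ph_i\|^2=\|P\,\mathbb Eu\|^2+\mathbb E\|h_i-\mathbb Eu\|^2-\mathbb E\|\Pi_W(h_i-\mathbb Eu)\|^2$$
then gives $\mathbb E\Theta(h_i)=F(\xi)+o(\sigma)$. Also $\mathbb E\|h_i-h_{i-1}\|=O(\sigma\Lambda/\sqrt N)=o(\sigma)$.

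Apply concentration in $(G^\circ,G)$, Markov's inequality, and a union bound over all $i$ and a $1/N$-net of $\overline\Omega_{1/N}$, which has size $\lesssim1$. We can thereby fix $G^\circ$, with $\|G^\circ\|\le2$, so that the following holds. For each $i$ and each $\xi\in\overline\Omega_{1/N}$, outside a negligible event for $G$,
$$\|\Theta(h)-F(\xi)\|\le\varepsilon\sigma/4\quad\text{for all }h\text{ on the segment }[h_{i-1},h_i]. \tag{13}$$
The passage from the net to all $\xi$ uses the Lipschitz bound on the event $\|G\|\le2$. Since $h_N=u^\circ(\xi)$ does not depend on $G$, it satisfies (13) surely.

*The homotopy.* Put $\hat\xi(x)=(\Pi_Wx,\sqrt{1-\delta}\,\|Px\|)$. For an offset $\eta\in W\times\mathbb R$ with $\|\eta\|\le1/N$, consider on $L\times\Omega_s$ the system
$$x=\Pi\big(u_1^\circ(\xi),\dots,u^\circ_{i-1}(\xi),\ t,\ (Tx)_{i+1},\dots,(Tx)_N\big),\qquad \xi=\hat\xi(x)+\eta, \tag{14}$$
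where $t=(1-\mu)(Tx)_i+\mu u_i^\circ(\xi)$. Let $\mu$ run from $0$ to $1$ for $i=1,\dots,N$ in turn. The second equation keeps all solutions bounded. At the start, the first equation is (1).

At the end, $x=\Pi u^\circ(\xi)$, so the degree is that of $\xi\mapsto\xi-\hat\xi(\Pi u^\circ(\xi))-\eta$. For a fixed vector $u$, the ratio $|P\Pi u|^2/|Pu|^2$ has a Beta law and lies within $N^{-1/4}$ of $\delta$ outside a negligible event. Using the net and (13), we find that outside a negligible event,
$$\|\hat\xi(\Pi u^\circ(\xi))+\eta-F(\xi)\|\le\varepsilon\sigma/4+o\big(\sigma+\|F(\xi)-\xi\|\big)$$
for all $\xi$. By (12), the final degree equals the degree of $\mathrm{id}-F$ on $\Omega$, which is nonzero. It remains to find $(\eta,s)$ for which (14) never has a solution with $\xi\in\partial\Omega_s$.

*Solutions on the collar are rare.* Fix $i$, $\xi\in\mathcal C$ and $t\in\mathbb R$. The first equation of (14) is then equation (1) for an episodic MDP whose first $i$ pairs terminate with the displayed rewards. Call one of its fixed points *bad* if $\|\xi-\hat\xi(x)\|\le1/N$ and $t$ lies between $(Tx)_i$ and $u_i^\circ(\xi)$. Let $E$ be the set of signatures, for this MDP, of points in the support of $\lambda$ that meet these two conditions.

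Suppose such a signature has $|\beta'-\delta|\le2\zeta$ and $|g'-G|<1/N$. Since $\sigma'=\sqrt{1-\beta'}\,\|Px\|$, the estimates (11) apply. On coordinates after $i$, equation (10) is the phantom equation of the original MDP. Hence $Tx$ agrees with $TX(\delta,w,z)$ from coordinate $i$ onward, and the target $u'$ is within $o(\sigma)$ of the segment $[h_{i-1},h_i]$.

As $\Theta(u')=\xi+o(\sigma)$, inequality (12) forces $G$ into the exceptional event of (13). So $\mathsf p(E)$ is negligible. Bad points have $Px\neq0$, so almost surely they differ from the optimal Q-function of this MDP. By (8), $\mathbb E\sum_{\text{bad }x}\omega_x$ is negligible, uniformly in $(i,\xi,t)$.

*Choosing $(\eta,s)$.* For fixed $i$ and $\pi$, the candidate solution $x_\pi(\xi,t)$ is $R_\pi$ applied to the reward vector. The matrix $R_\pi$ of this MDP does not depend on $(\xi,t)$. Every pair $(\eta,s)$ that admits a boundary solution is a value, at a bad solution with greedy policy $\pi$, of one of the Lipschitz maps
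$$(\xi,t)\mapsto\big(\xi-\hat\xi(x_\pi(\xi,t)),\ \mathrm{dist}(\xi,\Omega)\big)$$
between spaces of dimension $k+2$. The matrix $R_\pi$ enters only $k+1$ rows of the derivative, and all other factors are polynomially bounded. By Cauchy–Binet, the Jacobian is $\lesssim\omega_\pi$.

The relevant $(\xi,t)$ lie in a deterministic set of volume $\lesssim1$. To see this, note that nonzero degree gives a solution of $F(\xi)=\xi$ in $\Omega$. There (13) gives $\|u^\circ(\xi)-w\|=O(\sigma)$. By the Lipschitz bound, $X(\delta,w,\sigma G^\circ)$ stays within $N^C$ of $w$ throughout $\overline\Omega_{1/N}$. So does every bad $x$. Hence $|t-u_i^\circ(\xi)|\le N^C$.

By the area formula and Fubini's theorem, the pairs $(\eta,s)$ that admit a boundary solution have negligible expected volume. The allowed pairs have volume at least $N^{-C(k+1)}$. Outside a negligible event, some allowed pair therefore admits no boundary solution.

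Homotopy invariance now gives a solution of (1) with $\hat\xi(x)$ within $2/N$ of $\Omega$. It has $Px\ne0$, so almost surely it lies in $Z$. By part (a), its parameters $(w,\sigma)$ differ from $\hat\xi(x)$ by $o(\sigma)$. ∎

### A.6 Proof of Corollary 3

Now put $\nu=\sqrt{\delta(1-\delta)}$. We apply Theorem 2 with a smaller tolerance where needed.

In the phantom MDP, $G(s,\cdot)$ is independent of $u(s,\cdot)$. Choosing the action with the largest noise gives
$$\mathbb E\max_aX(s,a)\ge\sigma e_m+\frac1m\sum_a\big(\delta\,\mathbb Eu(s,a)+(1-\delta)w(s,a)\big). \tag{15}$$

**Part (a).** Let $u_0$ be the phantom target for $r=0$ and $\sigma=1$, and put $q=\delta\gamma$. Each coordinate of $u_0$ is a maximum, over policies, of expected path sums $\gamma\sum_{t\ge0}q^tG_t$. Paths do not repeat pairs, so this coordinate is $\gamma/\sqrt{1-q^2}$-Lipschitz in $G$. Its variance is at most $\gamma^2/(1-q)^2$, and its mean is nonnegative.

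To bound the mean, sample a successor for every pair in advance. There are then at most $m^t$ continuations of length $t$ from a given pair. Their noise sums $\Sigma_t$ have variance at most $t$, so $\mathbb E\max\Sigma_t\le t\sqrt{2\ln m}$. Since
$$\sum_{t\ge0}q^tG_t=(1-q)\sum_{t\ge1}q^{t-1}\Sigma_t,$$
the mean is at most $\gamma\sqrt{2\ln m}/(1-q)$. Restoring the rewards changes the target by at most $(1+\Lambda)\|r\|$. Therefore
$$F(\sigma)\le\kappa\sqrt{1+2\ln m}\;\sigma+(1+\Lambda)\|r\|. \tag{16}$$
At $\sigma=\sqrt N\|r\|$, this gives $F(\sigma)\le(1-\varepsilon/2)\sigma$.

In the other direction, $r=u-B_\pi(\delta u+\sigma G)$ for the greedy policy $\pi$, and $B_\pi$ has operator norm at most $\sqrt K$. So $F(\sigma)\ge2\sigma$ when $\sigma$ is a small constant multiple of $\|r\|$. Apply Theorem 2(c) to the interval between these two values.

**Part (b).** Iterating (15) shows that the average coordinate of $\mathbb Eu$ is at least $\gamma\sigma e_m\bar h$. Thus $F(\sigma)\ge(1+\varepsilon)\sigma$ for all $\sigma$. Theorem 2(a) excludes every fixed point.

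**Part (c).** Theorem 2(a) and (16) give $\sigma=O(\Lambda\|r\|)=O(N^{-c_0})$ at every fixed point. Theorem 1, with $E=\{|g|_\infty>\ln N\}$, shows that with probability tending to one all of them have $|\sigma g|_\infty=o(1)$.

Equation (2) then gives $|x|_\infty=O(1)$. Since $\beta=\delta+o(1)$, we obtain $|x-\delta Tx|_\infty=o(1)$. The map $\delta T$ contracts in the maximum norm with modulus at most $1-\varepsilon$, and its fixed point is $\delta Q^*_{\delta\gamma}$. The claim follows.

**Part (d).** Suppose $\|F(\xi)-\xi\|\le\sigma/10$. Let $a_h$ be the average of $\mathbb Eu-w$ on layer $h$. Since $W$ contains the constants, $|\sum_ha_h|\le H\sigma/10$. By Jensen's inequality, $\|\mathbb Eu-w\|\le2\sigma/\nu$, so
$$|a_h|\le2\sqrt H\,\sigma/\nu\le H\sigma/5.$$

Averaging (15) over a layer gives $a_h\ge\sigma e_m+\delta a_{h+1}$ for $h<H$. Summing over $h$,
$$(H-1)\,\sigma e_m\le(1-\delta)\sum_ha_h+\delta a_1-a_H\le H\sigma/2.$$
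This is impossible, because $e_m\ge1/\sqrt\pi$ and $H\ge400$. By Theorem 2(a), $Z$ is empty. Since $Q^*\notin W$, there is no fixed point. ∎
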